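# On the global identifiability of logistic regression models with subject-specific outcome misclassification

Claude

*Autonomous unpublished manuscript*

## Abstract

Outcomes extracted from health records are misclassified at rates that vary between patients, often for unrecorded reasons related to the risk factors under study. We consider logistic regression for a repeated outcome with $K$ classes, in which each subject has individual intercepts and an individual misclassification matrix. These may depend arbitrarily on each other and on the covariates, and there are no validation data. We show that, under simple conditions on the covariates, $K+2$ visits per subject identify the regression coefficients globally. For continuous covariates we construct a root-$n$ estimator and prove that fewer visits do not permit this rate. For a binary outcome we assume only that sensitivity plus specificity exceeds one, and we obtain necessary and sufficient conditions that cover discrete covariates. For $K\ge3$ we assume that each class is recorded correctly with probability above $2^{-1/2}$. We also prove that the logistic link is the only binary link for which four distinct covariate values always suffice.

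## 1 Introduction

Logistic regression is routinely applied to outcomes recorded with error. In electronic health records, the chance of detecting a disease depends on how much of a patient's care takes place within the reporting system (Wei et al., 2012). This is rarely measured, and it may be associated with both exposure and baseline risk. A correction that assigns the same error rates to every patient is then misspecified.

Identification without validation data has mostly been studied under common error rates. Hausman et al. (1998) treated binary response models, and Zhang et al. (2026) treated the multi-class logistic model with sufficiently rich covariates. Lewbel (2000) let the rates depend on observed covariates, provided that one continuous covariate is excluded from them. Neuhaus (2002) studied the effect of misclassification on clustered and longitudinal analyses.

Our starting point is Duan et al. (2021), who gave necessary and sufficient conditions for global identifiability of the binary model with common rates and possibly discrete covariates. With one covariate, four distinct values are required. They listed longitudinal outcomes, multi-class outcomes and differential misclassification as open problems.

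A separate literature eliminates subject effects when the outcome is observed correctly. Conditional logistic regression removes an arbitrary subject intercept using two visits (Rasch, 1960; Chamberlain, 1980), and Chamberlain (2010) showed that this property is special to the logistic link. Bonhomme (2012) formulated the general search for moment conditions that are free of subject effects. Davezies et al. (2020) found such conditions for other links, and Dano et al. (2026) for dynamic multinomial models. The sign restrictions of Manski (1987) survive subject-specific misclassification, but they give only the direction of the coefficient vector and so do not determine odds ratios.

In this paper we eliminate the intercepts and the entire misclassification matrix together. To our knowledge, it was not known that logistic regression coefficients can be recovered in such a model from a fixed number of visits. The main step is a reduction theorem: if two coefficient values can be confounded by mixtures of subjects, they can already be confounded by single subjects. For a binary outcome observed at four or more visits, the conditions of Duan et al. therefore remain necessary and sufficient when their intercept and two error rates are replaced by three free parameters per subject.

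## 2 Background

A subject has $T$ visits and a covariate history $X=(x_1,\dots,x_T)$, with $x_t\in\mathbb R^p$. At visit $t$ the true outcome is $Y_t\in\{1,\dots,K\}$, and we observe a surrogate $S_t$. The subject also has unobserved intercepts $u\in\mathbb R^K$ and an unobserved column-stochastic matrix $M$. Given $(X,u,M)$, the pairs $(Y_t,S_t)$ are independent, with

$$
\Pr(Y_t=k\mid X,u,M)=\frac{\exp(u_k+\beta_k^{\top}x_t)}{\sum_l\exp(u_l+\beta_l^{\top}x_t)},
\qquad
\Pr(S_t=j\mid Y_t=k,X,u,M)=M_{jk}. \tag{2.1}
$$

The parameter of interest is $B=(\beta_1,\dots,\beta_K)$, with $\beta_1=0$. A subject could equally be a hospital or an annotator, with patients or items in place of visits.

We assume throughout that

$$
M_{11}+M_{22}>1\quad (K=2),\qquad\qquad \min_k M_{kk}>2^{-1/2}\quad(K\ge3). \tag{2.2}
$$

For $K=2$ this is the usual constraint that prevents label switching.

We code $S_t$ as a unit coordinate vector in $\mathbb R^K$. Put

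$$
v_B(x)=\big(e^{\beta_1^{\top}x},\dots,e^{\beta_K^{\top}x}\big)^{\top},\qquad v_t=v_B(x_t),\qquad N=M\,\mathrm{diag}(e^{u_1},\dots,e^{u_K}).
$$

Then

$$
E(S_t\mid X,N)=\kappa_tNv_t,\qquad \kappa_t=(\mathbf 1^{\top}Nv_t)^{-1}. \tag{2.3}
$$

Let $\mathcal N$ be the set of matrices $N$ permitted by (2.2). For $K=2$ it consists of the nonnegative matrices with positive determinant. For $K\ge3$ it is the convex cone of nonnegative matrices with $N_{kk}>2^{-1/2}\sum_jN_{jk}$ for every $k$.

The conditional distribution $G$ of $N$ given $X$ is an arbitrary kernel on $\mathcal N$. In particular, a subject's error rates may depend on the whole covariate history. We call $G$ *interior* if it is concentrated on a single compact subset of the interior of $\mathcal N$. This property is used only in impossibility results.

We say that $B$ is *globally identifiable* at $(B,G)$ if every $(B',G')$ giving the same distribution of $(X,S_1,\dots,S_T)$ has $B'=B$.

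A *frame* is a set of $K+1$ vectors in $\mathbb R^K$, any $K$ of which are linearly independent. Covariate values form a frame for $B$ if their images under $v_B$ do. We write $a\parallel b$ if $a$ is a nonzero multiple of $b$, and $a\wedge b=(a_ib_j-a_jb_i)_{i<j}$. The matrix $\Lambda^2N$ of $2\times2$ minors of $N$ satisfies $Na\wedge Nb=(\Lambda^2N)(a\wedge b)$.

When $K=2$ we write $\beta=\beta_2$, with components $\beta^{(j)}$, and $z_t=\exp(\beta^{\top}x_t)$. A frame then corresponds to three distinct values of $\beta^{\top}x$.

## 3 Global Identifiability under Subject-Specific Misclassification

The binary case shows why identification is possible. Let $\tilde S_t$ be the indicator that class 2 is recorded. By (2.3),

$$E(\tilde S_s-\tilde S_t\mid X,N)=\kappa_s\kappa_t(\det N)(z_s-z_t).$$

Split four visits into two pairs and multiply the two differences. The subject enters only through the positive factor $\kappa_1\kappa_2\kappa_3\kappa_4(\det N)^2$, which is the same for every split. Hence, for every $G$ and distinct $z_1,\dots,z_4$,

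$$
\frac{E\{(\tilde S_1-\tilde S_2)(\tilde S_3-\tilde S_4)\mid X\}}{E\{(\tilde S_1-\tilde S_3)(\tilde S_2-\tilde S_4)\mid X\}}
=\frac{(z_1-z_2)(z_3-z_4)}{(z_1-z_3)(z_2-z_4)}. \tag{3.1}
$$

For a linear time trend $x_t=t$, the right side equals $\{4\cosh^2(\beta/2)\}^{-1}$.

For general $K$, the common factor is a matrix. For $t=1,\dots,K+1$ define

$$
D_t=(-1)^t\det(S_1,\dots,\widehat{S_t},\dots,S_{K+1}),\qquad
d_t=(-1)^t\det(v_1,\dots,\widehat{v_t},\dots,v_{K+1}),
$$

where a hat marks an omitted column.

**Lemma 1.** *Fix $X$. There are numbers $\gamma_t>0$, a matrix $\bar N$, and invertible matrices $\Gamma_s$ such that, for $t\le K+1$ and $K+1<s\le T$,*

$$
E(D_t\mid X)=\gamma_td_t,\qquad
E(D_tS_t\mid X)=d_t\bar Nv_t,\qquad
E(D_t\,S_s\wedge S_t\mid X)=d_t\Gamma_s(v_s\wedge v_t). \tag{3.2}
$$

*Neither $\bar N$ nor $\Gamma_s$ depends on $t$, and $\bar N=E(wN\mid X)$ for a positive weight $w$.*

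All proofs are in Section 6.

**Remark 1.** The first identity says that a determinant of independent reports factors out an unknown confusion matrix. This idea underlies the peer prediction mechanism of Kong (2020). Here it reveals only the sign of $d_t$. The third identity is what determines the size of the coefficients: since $\Gamma_s$ is invertible, the linear relations among the observable vectors $E(D_t\,S_s\wedge S_t\mid X)$ depend only on $B$ and $X$.

**Theorem 3.1.** *Fix a history $X$ that contains a frame for $B$. For any $B'$, the following are equivalent.*

1. *Some distribution of $N$ under $B$ and some distribution of $N'$ under $B'$ give the same law of $(S_1,\dots,S_T)$ at $X$.*
2. *Some single $N\in\mathcal N$ under $B$ and some single $N'\in\mathcal N$ under $B'$ give the same probabilities (2.3) at every visit of $X$.*

The second statement concerns the classical model with common parameters, on the design $\{x_1,\dots,x_T\}$. Thus, although each subject supplies only one noisy response per visit, the question reduces to one in which a subject's response probabilities are known exactly.

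We say that $X$ has *product support* if its support is $\mathcal D^T$, where $\mathcal D=\mathcal D_1\times\dots\times\mathcal D_p$ and each $\mathcal D_j$ has at least two points.

**Theorem 3.2.** *Let $K=2$ and $\beta\ne0$. The following hold for every $G$.*

*(a) If $T\le3$, then $\beta$ is not globally identifiable for any covariate distribution. Every $\rho\beta$ with $\rho>1$ is compatible with the observed law.*

*(b) If $p=1$, then $\beta$ is globally identifiable if and only if, with positive probability, $x_1,\dots,x_T$ include four distinct values.*

*(c) If $X$ has product support, then $\beta$ is globally identifiable if and only if $T\ge4$ and at least one of the following holds:*

1. *some covariate with a nonzero coefficient takes at least four values;*
2. *two covariates have nonzero coefficients, and one of them takes at least three values;*
3. *three covariates have nonzero coefficients.*

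The three conditions in (c) are those of Duan et al. (2021, Theorem 3.1). Our proof does not rely on their result. The excluded case $\beta=0$ is elementary, because $E(\tilde S_s-\tilde S_t\mid X)$ has the sign of $\beta^{\top}(x_s-x_t)$.

We next allow any number of classes.

**Theorem 3.3.** *Let $\beta_1,\dots,\beta_K$ be distinct. If $T\ge K+2$, then $B$ is globally identifiable for every $G$ under each of the following conditions:*

1. *the support of $X$ has an interior point;*
2. *$p=1$ and, with positive probability, $K+2$ of the $x_t$ form a nonconstant arithmetic progression;*
3. *$X$ has product support and, for some $j$, the $j$th components of $\beta_1,\dots,\beta_K$ are distinct and some $K+1$ points of $\mathcal D$ with a common $j$th coordinate form a frame.*

*Conversely, let $p=1$, let $X$ be bounded and let $G$ be interior. If each history has at most $K+1$ distinct covariate values, then every $B'$ in a neighborhood of $B$ is compatible with the observed law.*

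Once $B$ is known, the second identity in (3.2) determines $\bar N$ at any history containing a frame. Normalizing its $k$th column gives a positively weighted average of the subjects' $k$th columns of $M$. This proves the following.

**Corollary 1.** *Suppose that $B$ is globally identifiable and that $M$ is restricted to be a function of $X$, while $u$ remains arbitrary. Then $M(X)$ is identified at almost every history containing a frame.*

In particular, this covers a common misclassification matrix in longitudinal binary and multi-class models.

The last result of this section shows that Theorem 3.2(b) characterizes the logistic link.

**Theorem 3.4.** *Let $K=2$, $p=1$ and $T=4$. Replace the outcome model by $\Pr(Y_t=2\mid X,u,M)=F(u+\beta x_t)$, where $u\in\mathbb R$ and $F$ is a known, continuous, strictly increasing distribution function on $\mathbb R$. If $\operatorname{logit}F$ is not affine, there are distinct $x_1,\dots,x_4$ and a distribution of $(u,M)$ for which $\beta=1$ cannot be distinguished from any sufficiently close value.*

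## 4 Estimation of regression coefficients when error rates are subject-specific

We observe $n$ independent subjects and impose two regularity conditions.

(R1) $X$ has a density, and its support is bounded and has an interior point.

(R2) $B$ is an interior point of a compact set $\mathcal B$, each of whose elements has $K$ distinct coefficient vectors.

Suppose that $T\ge K+2$. For $t\le K$, let $r_t$ be the determinant of $(v_1,\dots,v_K)$ with $v_t$ replaced by $v_{K+2}$, and put $c_t=r_t\prod_{l\le K,\,l\ne t}d_l$. Cramer's rule gives

$$
\sum_{t=1}^Kc_td_tv_t=(-1)^{K+1}d_1\cdots d_{K+1}\,v_{K+2}. \tag{4.1}
$$

By Lemma 1, the function

$$
\psi(B)=\sum_{t=1}^Kc_tD_t\,S_{K+2}\wedge S_t
$$

has conditional mean zero given $X$, for every $G$. Adapting Domínguez and Lobato (2004), we fix a probability measure $\mu$ with positive density on $\mathbb R^{pT}$ and define a vector-valued element of $L^2(\mu)$ by

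$$
g_n(B')=\frac1n\sum_{i=1}^n\psi_i(B')\,1(X_i\le\cdot\,),
$$

where the inequality is coordinatewise.

The function $\psi$ does not determine the class labels. To fix them we use

$$
W(B)=(d_1\cdots d_{K+1})^2\,(D_1S_1,\dots,D_KS_K)\,(d_1v_1,\dots,d_Kv_K)^{-1}.
$$

This is a polynomial in the $v_t$, since the inverted matrix has determinant $\pm d_1\cdots d_{K+1}$. For $K=2$, call a matrix *oriented* if its entries have nonnegative sum. For $K\ge3$, call it oriented if $W_{kk}\ge\sum_{j\ne k}|W_{jk}|$ for every $k$.

Let $\hat B$ minimize $\|g_n(B')\|$ over those $B'\in\mathcal B$ for which the sample mean of $W(B')$ is oriented. If there are none, define $\hat B$ arbitrarily. No part of $G$ has to be estimated.

**Theorem 4.1.** *Assume (R1), (R2) and $T\ge K+2$. For every $G$, $\sqrt n(\hat B-B)$ converges to a centered normal distribution. The same limit holds for $\sqrt n(\hat B-B_n)$ under any sequence $(B_n,G_n)$ such that $B_n\to B$ and the law of one subject's data converges in total variation to that under $(B,G)$.*

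**Theorem 4.2.** *Assume (R1), (R2) and $T\le K+1$, and let $G$ be interior. For every direction $\dot B$ there are $G_n$ such that the total variation distance between the sample laws under $(B,G)$ and $(B+\dot B/\sqrt n,G_n)$ tends to zero.*

Since $\dot B$ can be arbitrarily large, locally uniform root-$n$ estimation is possible exactly when $T\ge K+2$. Conditional logistic regression needs two visits, so an unknown misclassification matrix for every subject costs exactly $K$ more.

## 5 Discussion

Subject-specific odds ratios can be recovered without validation data and without a model for how error rates vary between subjects. The intercepts also absorb arbitrary nonlinear effects of time-invariant characteristics. As in conditional logistic regression, the effects of those characteristics are not themselves estimated.

The model requires conditional independence across visits and error rates that stay constant within a subject. Theorem 4.1 is not uniform as the coefficient vectors approach one another, so small effects may require large samples.

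Two questions remain for $K\ge3$. We do not know whether $2^{-1/2}$ in (2.2) can be lowered to $1/2$. Also, the visit threshold is sharp, but the covariate conditions in Theorem 3.3 are only sufficient.

## 6 Proofs

Primes denote quantities computed under $(B',G')$. We use two classical facts.

(F1) Let $\lambda_1<\dots<\lambda_m$. A nonzero sum $\sum_ia_ie^{\lambda_ix}$ has no more real zeros, counted with multiplicity, than there are sign changes in $(a_1,\dots,a_m)$. In particular, it has at most $m-1$ real zeros (Pólya and Szegő, 1976, Part V).

(F2) A matrix for which every vector of a frame is an eigenvector is scalar. Indeed, it preserves the unique linear relation among those vectors, and that relation has no zero coefficient.

### 6.1 Lemma 1

Each statistic in (3.2) is multilinear in the surrogates it involves and uses no visit twice. Its expectation given $(X,N)$ is therefore obtained by substituting $\kappa_tNv_t$ for $S_t$. With $w=\kappa_1\cdots\kappa_{K+1}\det N$, this gives (3.2) for

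$$
\gamma_t=E(w/\kappa_t\mid X),\qquad \bar N=E(wN\mid X),\qquad \Gamma_s=E(w\kappa_s\Lambda^2N\mid X).
$$

These expectations are finite, because the entries of $\kappa_tN$ lie between $0$ and $1/\min_k(v_t)_k$.

If $K=2$, then $\Lambda^2N=\det N>0$, and the lemma follows.

Let $K\ge3$. Call a matrix *dominant* if each diagonal entry exceeds the sum of the absolute values of the other entries in its column. Dominant matrices have positive determinant by Gershgorin's theorem. Dominance is preserved by positive rescaling of columns and by taking expectations. Since $M$ is dominant, $w>0$.

The column of $\Lambda^2M$ indexed by $k<l$ has entries $M_{ik}M_{jl}-M_{jk}M_{il}$ for $i<j$. Its diagonal entry minus the absolute values of its other entries is at least

$$
M_{kk}M_{ll}-\sum_{(i,j)\ne(k,l)}M_{ik}M_{jl}=2M_{kk}M_{ll}-1>0,
$$

where the sum is over ordered pairs. Thus $\Lambda^2M$ is dominant. So are $\Lambda^2N=(\Lambda^2M)\,\mathrm{diag}(e^{u_k+u_l})$ and $\Gamma_s$. Hence $\Gamma_s$ is invertible. ∎

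### 6.2 Theorem 3.1

Statement 2 implies statement 1 by taking point masses.

Assume statement 1, and number the visits so that the first $K+1$ form a frame. By the first identity in (3.2), $d'_t$ has the same sign as $d_t$. So these visits also form a frame for $B'$.

Cofactor expansion gives $\sum_td_tv_t=\sum_td'_tv'_t=0$, and these are the only linear relations up to scale. There is therefore a unique invertible matrix $A$ with

$$
A(d'_tv'_t)=d_tv_t,\qquad t=1,\dots,K+1. \tag{6.1}
$$

Let $s>K+1$, and write $v'_s=\sum_ta_td'_tv'_t$. Evaluating the third identity in (3.2) under both models gives

$$
\Gamma_s(v_s\wedge Av'_s)=\sum_ta_tE(D_t\,S_s\wedge S_t\mid X)=\Gamma'_s(v'_s\wedge v'_s)=0.
$$

Since $\Gamma_s$ is invertible, this and (6.1) show that

$$
Av'_t\parallel v_t,\qquad t=1,\dots,T. \tag{6.2}
$$

It remains to find $N,N'\in\mathcal N$ with $N'=NA$, because (6.2) then makes the probabilities (2.3) equal. The second identity in (3.2) and (6.1) give $\bar N'=\bar NA$.

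If $K\ge3$, both $\bar N$ and $\bar N'$ satisfy the linear inequalities defining $\mathcal N$, and we take these two matrices.

If $K=2$, put $b^{\top}=\mathbf 1^{\top}\bar N$. Both $b^{\top}$ and $b^{\top}A=\mathbf 1^{\top}\bar N'$ have positive entries. Also, (6.1) gives $\det A=d_1d_2d_3/(d'_1d'_2d'_3)>0$. Let $N$ have rows $b^{\top}$ and $b^{\top}+(0,\epsilon)$. For small $\epsilon>0$, both $N$ and $NA$ have positive entries and positive determinant. ∎

### 6.3 Theorems 3.2 and 3.3

In the sufficiency arguments, $(B,G)$ and $(B',G')$ give the same observed law. Call a history in the support *good* if the two conditional laws agree there. Good histories have probability one, so they are dense in the support. We need two technical lemmas.

**Lemma A1.** *Let $T\ge K+2$. Suppose that the support of $X$ has a relatively open subset $\mathcal E_1\times\dots\times\mathcal E_T$ containing a history whose first $K+1$ visits form a frame for $B$. Then there are $N,N'\in\mathcal N$ such that $A=N^{-1}N'$ satisfies $Av_{B'}(x)\parallel v_B(x)$ for all $x\in\mathcal E_{K+2}$.*

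*Proof.* Being a frame is an open condition, so we may choose such a history $X^*$ that is good. Take $N$, $N'$ and $A$ from Section 6.2 at $X^*$.

Replacing visit $K+2$ of $X^*$ by $x\in\mathcal E_{K+2}$ gives a point of the support, which is a limit of good histories. The matrix defined by (6.1) depends only on the first $K+1$ visits, and is continuous where they form a frame for both $B$ and $B'$. Passing to the limit in (6.2) proves the claim. ∎

Call $B'$ a *relabeling* of $B$ if $\beta'_k=\beta_{\sigma(k)}-\beta_{\sigma(1)}$ for some permutation $\sigma$.

**Lemma A2.** *Let $A$ be invertible, and let $Av_{B'}(x)\parallel v_B(x)$ on a set $\mathcal E$ that affinely spans $\mathbb R^p$. Suppose that either*

*(i) $\mathcal E$ contains a frame $y_1,\dots,y_{K+1}$ for $B$ and its translate by a vector $h$ for which the $\beta_k^{\top}h$ are distinct; or*

*(ii) $K=2$ and $\mathcal E$ contains four collinear points with distinct values of $\beta^{\top}x$.*

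*Then $B'$ is a relabeling of $B$. If also $A=N^{-1}N'$ with $N,N'\in\mathcal N$, then $B'=B$.*

*Proof.* We first show that each column of $A$ has exactly one nonzero entry.

In case (i), let $\Delta=\mathrm{diag}\{v_B(h)\}$ and $\Delta'=\mathrm{diag}\{v_{B'}(h)\}$. Then

$$
A\Delta'A^{-1}v_B(y_t)\parallel Av_{B'}(y_t+h)\parallel\Delta v_B(y_t).
$$

By (F2), $A\Delta'$ is a nonzero multiple of $\Delta A$. The columns of $A$ are thus eigenvectors of $\Delta$, whose diagonal entries are distinct.

In case (ii), put $z=e^{\beta^{\top}x}$ and $z'=e^{\beta'^{\top}x}$. At the four points,

$$
A_{21}+A_{22}z'-A_{11}z-A_{12}zz'=0.
$$

Along their line this is an exponential sum with exponents $0,b',b,b+b'$, where $b\ne0$. Also $b'\ne0$, since otherwise $z$ would be constant on the four points. We apply (F1) in three cases.

- If $b'\ne\pm b$, the exponents are distinct and $A=0$, which is impossible.
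- If $b'=b$, then $A_{12}=A_{21}=0$.
- If $b'=-b$, then $A_{11}=A_{22}=0$.

In both (i) and (ii), let $a_k$ be the nonzero entry of column $k$, and let $\sigma(k)$ be its row. Then on $\mathcal E$,

$$
(a_k/a_1)\,e^{\beta_k'^{\top}x}=e^{(\beta_{\sigma(k)}-\beta_{\sigma(1)})^{\top}x}.
$$

As $\mathcal E$ affinely spans, $B'$ is a relabeling of $B$.

If $N'=NA$, then $M'$ is obtained by permuting the columns of $M$ by $\sigma$. Both matrices satisfy (2.2) only if $\sigma$ is the identity. ∎

*Sufficiency in Theorem 3.2.* For (b), apply Theorem 3.1 at a good history with four distinct values, and then Lemma A2(ii).

For (c), each of the three conditions provides three distinct values of $\beta^{\top}x$ on $\mathcal D$. So Lemma A1 applies with every $\mathcal E_t=\mathcal D$, and we conclude as follows.

- Under Condition 1, use Lemma A2(ii).
- Under Condition 2, vary the covariate with at least three values to obtain a frame, translate along the other covariate, and use Lemma A2(i).
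- Under Condition 3, varying two of the covariates gives at least three values of $\beta^{\top}x$. Translate along the third and use Lemma A2(i).

*Necessity in Theorem 3.2.* It suffices to find $\beta'\ne\beta$ and, measurably in $X$, a matrix $A$ with positive entries and positive determinant that satisfies (6.2). The map $N\mapsto NA$ then preserves $\mathcal N$ and all response probabilities, whatever $G$ is.

Suppose first that almost every history has at most three distinct values of $\beta^{\top}x_t$. If there are fewer than three, repeatedly adjoin the largest value plus one. Fix $\rho>1$. Some nonzero $(a_0,\dots,a_3)$ satisfies

$$
a_0-a_1e^{\eta}+a_2e^{\rho\eta}-a_3e^{(1+\rho)\eta}=0
$$

at the three values $\eta$. By (F1), all $a_i$ have the same strict sign, and the solution is unique up to scale. Normalize them to sum to one.

With $z=e^\eta$ and $z'=e^{\rho\eta}$, the equation reads $z=(a_0+a_2z')/(a_1+a_3z')$. This function of $z'$ is monotone on $(0,\infty)$ and increases through the three points. Hence

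$$
A=\begin{pmatrix}a_1&a_3\\a_0&a_2\end{pmatrix}
$$

has positive determinant and satisfies (6.2) for $\beta'=\rho\beta$. This proves (a), necessity in (b), and necessity in (c) when $T\le3$ or only one coefficient is nonzero.

In the remaining case, exactly two coefficients are nonzero, say $\beta^{(1)}$ and $\beta^{(2)}$, and both covariates are binary. Recode their values as $\pm1$, absorbing the shifts into $u$. For $0<\epsilon<1$ put

$$
A=\begin{pmatrix}1&\epsilon\\\epsilon&1\end{pmatrix},\qquad
\chi(\eta)=\log\frac{\epsilon+e^{\eta}}{1+\epsilon e^{\eta}}.
$$

The function $\chi$ is odd and increasing, has range $(\log\epsilon,-\log\epsilon)$, and satisfies $|\chi(\eta)|<|\eta|$ for $\eta\ne0$. For small $\epsilon$, define $\beta'$ by

$$\chi(\beta'^{(1)}\pm\beta'^{(2)})=\beta^{(1)}\pm\beta^{(2)},$$

with its other components zero. Then $\beta'\ne\beta$. By oddness, $\chi(\beta'^{\top}x)=\beta^{\top}x$ on $\mathcal D$, which is (6.2). ∎

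*Sufficiency in Theorem 3.3.* The functions $e^{\beta_k^{\top}x}$ are linearly independent, so each $d_t$ is a nonzero analytic function of $(x_1,\dots,x_{K+1})$. Frames therefore form an open set of full Lebesgue measure.

Under Condition 1, apply Lemma A1 to a product of open balls. The ball $\mathcal E_{K+2}$ contains a frame and all its sufficiently small translates, so Lemma A2(i) gives $B'=B$.

Under Condition 2, take a good history containing the progression. Its first $K+1$ terms form a frame by (F1), and its last $K+1$ terms are a translate of them. Apply Theorem 3.1 and Lemma A2(i).

Under Condition 3, apply Lemma A1 with every $\mathcal E_t=\mathcal D$, and then Lemma A2(i) with a translation in coordinate $j$.

*The converse in Theorem 3.3.* List the distinct values of a history as $y=(y_1,\dots,y_{K+1})$, repeating values if necessary. Then $y$ lies in a fixed compact cube. The nodes may be arbitrarily close to each other, so we use Hermite interpolation to obtain a uniform construction.

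Let $R_y$ be the ring of real polynomials modulo $\prod_t(x-y_t)$, identified as a vector space with the polynomials of degree at most $K$. Hermite interpolation maps smooth functions to $R_y$, respects products, and depends continuously on $y$. Consider the linear map

$$
L_{y,B'}:\mathbb R^{K\times K}\times R_y\to R_y^K,\qquad (A,\lambda)\mapsto Av_{B'}-\lambda v_B.
$$

We claim that the kernel of $L_{y,B}$ is spanned by $(I,1)$.

Let $V\subset R_y$ be spanned by the components of $v_B$. By (F1), $V$ has dimension $K$ and contains none of the polynomials $\prod_{t\ne s}(x-y_t)$. Every nonzero ideal of $R_y$ contains one of these polynomials, so $V$ contains no nonzero ideal.

If $(A,\lambda)$ is in the kernel, then $\lambda V\subset V$. Multiplication by $\lambda$ thus acts on the one-dimensional space $R_y/V$ as a scalar $c$. The ideal $(\lambda-c)R_y$ lies in $V$, so $\lambda=c$ and $A=cI$. This proves the claim.

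The domain of $L_{y,B}$ has dimension one more than its target, so the map is onto. By compactness, $L_{y,B'}$ is onto for all $y$ when $B'$ is near $B$. The orthogonal projection of $(I,1)$ onto its kernel is then continuous in $(y,B')$.

The matrix part $A$ of this projection tends to $I$ uniformly in $y$ as $B'\to B$, and satisfies (6.2). Since $G$ is interior, $NA\in\mathcal N$ almost surely for all $B'$ close enough to $B$. Take $G'$ to be the conditional law of $NA$. ∎

### 6.4 Theorem 3.4

Write the probabilities of recording class 2 as $q_t=a+bF(u+\beta x_t)$, where $a\ge0$, $b>0$ and $a+b\le1$. The law of the four surrogates is determined by the expectation of

$$
m=\Big(\prod_{t\in J}q_t\Big)_{\emptyset\ne J\subset\{1,2,3,4\}}\in\mathbb R^{15}.
$$

We begin with the convexity argument of Chamberlain (2010). Suppose that, for $\beta=1$ and some distinct $x_1,\dots,x_4$, the possible values of $m$ affinely span $\mathbb R^{15}$. Choose 16 subject types with affinely independent values of $m$, and give them equal weights. Their barycenter remains inside the corresponding simplex when $\beta$ is perturbed slightly. Reweighting the types then reproduces the observed law, as required.

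Otherwise, for every distinct $x_1,\dots,x_4$, some nonzero polynomial $P(q_1,\dots,q_4)$, affine in each variable, vanishes for all subject types at $\beta=1$. We show that this forces $\operatorname{logit}F$ to be affine.

The identity $P=0$ is polynomial in $(a,b)$, so it holds for all real $a$ and $b$. Scaling $(a,b)$ shows that each homogeneous part of $P$ vanishes on these points. Differentiating in $a$ shows the same for $\sum_t\partial_tP$. Choose $P$ homogeneous and of least degree. Then $\sum_t\partial_tP$ is the zero polynomial.

This excludes degree four. It also excludes degree three, since $P=\sum_tp_t\prod_{s\ne t}q_s$ would require $p_s+p_t=0$ for all $s\ne t$.

In degree one, we would have $\sum_tp_tF(u+x_t)=0$ for all $u$. Taking Fourier–Stieltjes transforms gives $\varphi(\omega)\sum_tp_te^{-i\omega x_t}=0$, where $\varphi$ is the characteristic function of $F$. Since $\varphi$ is nonzero near the origin, every $p_t$ is zero.

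So $P$ has degree two, and $\sum_t\partial_tP=0$ makes it a linear combination of $(q_1-q_2)(q_3-q_4)$ and $(q_1-q_3)(q_2-q_4)$. Hence the cross-ratio of $F(u+x_1),\dots,F(u+x_4)$ does not depend on $u$.

This holds for all distinct $x_1,\dots,x_4$. For each $u$, the increasing homeomorphism $q\mapsto F\{u+F^{-1}(q)\}$ of $(0,1)$ therefore preserves cross-ratios, and so is linear-fractional. It fixes the endpoints $0$ and $1$, so it multiplies the odds by a constant. Thus $\operatorname{logit}F(u+x)-\operatorname{logit}F(x)$ does not depend on $x$. By continuity, $\operatorname{logit}F$ is affine. ∎

### 6.5 Theorems 4.1 and 4.2

*Proof of Theorem 4.1.* Let $g(B')=Eg_n(B')$ under $(B,G)$. Then $g(B')=0$ exactly when $E\{\psi(B')\mid X\}=0$ almost surely. By Lemma 1 and continuity in $X$, this is equivalent to

$$
v_{K+2}\wedge\sum_{t=1}^Kc'_td_tv_t=0\quad\text{on the support of }X. \tag{6.3}
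$$

Fix an interior point of the support whose first $K+1$ visits form a frame for both $B$ and $B'$, and define $A$ by (6.1). By (4.1) for $B'$, the sum in (6.3) is a nonzero multiple of $Av'_{K+2}$. Letting $x_{K+2}$ vary over a ball and applying Lemma A2(i), we see that every zero of $g$ in $\mathcal B$ is a relabeling of $B$.

At a relabeling, $v'_t=\rho_t\Pi v_t$ for some $\rho_t>0$ and a permutation matrix $\Pi$. Hence

$$d'_tv'_t=(\rho_1\cdots\rho_{K+1})(\det\Pi)\,\Pi d_tv_t.$$

Lemma 1 gives $EW(B')=(\det\Pi)\tilde N\Pi^{-1}$, where $\tilde N$ is a positively weighted integral of the matrices $\bar N$. The matrix $\tilde N$ has positive column sums, and it is dominant if $K\ge3$. So $EW(B')$ lies in the interior of the closed set of oriented matrices if $\Pi=I$, and outside that set otherwise.

The functions $\psi$ and $W$, together with their first two derivatives in $B'$, are uniformly bounded on bounded parameter sets. Thus $g_n$, its derivative and the sample mean of $W$ converge in probability, uniformly on $\mathcal B$, to their expectations under $(B,G)$. This also holds along the sequences in the theorem. With probability tending to one, the constraint set contains a neighborhood of $B$ and excludes neighborhoods of its other relabelings. Hence $\hat B\to B$ in probability.

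Next we show that the derivative $\dot g$ of $g$ at $B$ is injective. Suppose that it vanishes in a direction $\dot B$, with $\dot\beta_1=0$. Then the derivative of the left side of (6.3) in that direction vanishes on the support.

Fix a frame at an interior point as above. At $B'=B$ we have $A=I$. Writing $\dot A$ for the derivative of $A$, we obtain

$$
\{\dot A+\mathrm{diag}(\dot\beta_k^{\top}x)\}\,v_B(x)\in\mathbb R\,v_B(x)
$$

for all $x$ in a ball. Therefore

$$
\dot\beta_k^{\top}x+\sum_l\dot A_{kl}e^{(\beta_l-\beta_k)^{\top}x}
$$

does not depend on $k$. Comparison with $k=1$ expresses $\dot\beta_k^{\top}x$ as a finite linear combination of exponentials on a ball. This forces $\dot\beta_k=0$.

Finally, $g_n(B_n)$ is an average of bounded independent terms with mean zero, so its norm is $O_p(n^{-1/2})$. Expanding the first-order condition for $\hat B$ gives

$$
\sqrt n(\hat B-B_n)=-(\dot g^{*}\dot g)^{-1}\dot g^{*}\sqrt n\,g_n(B_n)+o_p(1),
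$$

where $\dot g^*$ is the adjoint. By the Lindeberg theorem, the limit is normal with covariance $(\dot g^*\dot g)^{-1}\Omega(\dot g^*\dot g)^{-1}$, where $\Omega=\mathrm{Var}[\dot g^*\{\psi(B)1(X\le\cdot)\}]$. ∎

*Proof of Theorem 4.2.* We may take $T=K+1$. If $T$ is smaller, add visits with independent uniform covariates and integrate them out at the end. This stays within the model and cannot increase total variation distance.

Put $B_n=B+\dot B/\sqrt n$ and fix $\delta>0$. On the set $\{\min_t|d_t|\ge\delta\}$, the matrix $A_n$ defined by (6.1) with $B'=B_n$ tends uniformly to $I$. Let $G_n$ be the law of $NA_n$ on this set, and let $G_n=G$ elsewhere. Since $G$ is interior, $NA_n\in\mathcal N$ for large $n$.

The two conditional laws of the surrogates agree on this set. Off the set, their probabilities are bounded away from zero and differ by $O(n^{-1/2})$. The squared Hellinger distance for one subject is therefore at most

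$$
Cn^{-1}\Pr\big(\min_t|d_t|<\delta\big),
$$

with $C$ independent of $\delta$. For $n$ subjects it is at most $n$ times this quantity.

By (R1), the visits form a frame almost surely, so the probability tends to zero with $\delta$. Letting $\delta=\delta_n$ decrease to zero sufficiently slowly completes the proof. ∎
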